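# Every Number Above One Is the Optimal H^∞ Gain of an ℓ₁ Adaptive Filtering Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a linear model with bounded inputs, the LMS algorithm with a small step size has energy gain one from the disturbances to the predicted errors, and no filter does better. The same optimal value has since been found for several non-Euclidean measures of the initial weight error. We show that it is not universal. For every $\gamma_0>1$ we construct a bounded set of inputs, acting on weight vectors in the infinite-dimensional space $\ell_1$, whose optimal gain is exactly $\gamma_0$. Here the optimum is the infimum over all causal filters and all weightings of the initial error. We also show that no such example exists in $\ell_p$, $1<p<\infty$, or in any other UMD space: if some filter has finite gain there, then gains arbitrarily close to one are achievable. For $2<p<\infty$, however, the value one need not be attained.

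## 1 Introduction

Hassibi, Sayed and Kailath [1] proved that LMS minimizes the worst-case energy gain from the disturbances to the predicted errors. Their answer does not depend on the number of weights or on the geometry of the inputs. If the inputs are bounded and exciting, and the learning rate is small enough, the optimal gain is one.

In [1] the initial weight error is measured in the Euclidean norm. Kivinen, Warmuth and Hassibi [2] obtained unit gain for the $\ell_p$ norms with $1<p\le2$, and Orabona, Crammer and Cesa-Bianchi [3] placed such bounds within online mirror descent. Azizan and Hassibi [4] showed that mirror descent is minimax, again with value one, when the initial error is measured by the Bregman divergence of a strongly convex potential. These results suggest that a linear model with bounded inputs either admits a gain arbitrarily close to one or admits no finite gain at all.

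In this paper we show that this alternative is false for the $\ell_1$ norm, where *every* gain above one is optimal for some bounded input set. The lower bound applies to all causal filters, linear or not. We also show that the alternative is true for every $\ell_p$ with $1<p<\infty$, including the range $p>2$ that the results above do not cover. To our knowledge, neither statement was known. The first needs infinitely many weights, and we give the quantitative form that it takes in finite dimension. The filters in both results are obtained by duality, and we make no claim about their complexity.

Several ingredients come from online learning. Srebro, Sridharan and Tewari [5] treat the weight set and the input set as unrelated, as we do, and prove that mirror descent has nearly optimal regret for online convex optimization. Attias *et al.* [6] characterize the error in the noise-free problem. Our passage from a worst-case game to a stochastic one follows the minimax method of [7], and UMD spaces were used for adaptive regret bounds in [8]. The idea that exact outputs can leak the identity of the target, while slightly perturbed outputs do not, goes back at least to [9]. Our construction makes such a leak close at a prescribed noise level, and makes it survive linear superposition.

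Sec. 2 formulates the problem, and Sec. 3 converts it into an inequality for martingales. The example in $\ell_1$ is constructed and analyzed in Sec. 4. Sec. 5 treats UMD norms, and Sec. 6 gives an example in which the optimal gain is one but is not attained. Secs. 7 and 8 contain remarks and the conclusion.

## 2 Adaptive Filtering in a General Norm

### 2.1 Formulation of the Problem

Let $X$ be a real Banach space and let $\mathcal H$ be a bounded set of linear functionals on $X$, written as row vectors. We observe

$$d_i=h_iw+v_i,\qquad i\ge0,$$

where $w\in X$ and the real disturbances $v_i$ are unknown, and the $h_i$ are arbitrary elements of $\mathcal H$. A *filter* is any rule

$$\hat z_i=F(h_0,d_0,\dots,h_{i-1},d_{i-1},h_i),$$

and its predicted error is $e_i=\hat z_i-h_iw$. The rule may be nonlinear, may be designed for $\mathcal H$, and may use the current input, as in [1, Theorem 8]. It does not see future inputs.

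We assume that $\mathcal H$ contains a nonzero element. We also allow the input $0$, since a filter can answer it with $0$ and discard the observation.

**Definition 1 (Achievable Pairs)** *The pair $(\gamma,C)$ is achievable if some filter satisfies*

$$\sum_{i=0}^Ne_i^2\le C\|w\|^2+\gamma^2\sum_{i=0}^Nv_i^2 \tag{1}$$

*for all $N$, all inputs from $\mathcal H$, all $w$ and all $\{v_i\}$. We write $C(\gamma)$ for the infimum of such $C$, with $C(\gamma)=\infty$ if there is none.*

With $C=\gamma^2/\mu$, inequality (1) says that the H^∞ norm from $\{\mu^{-1/2}w,\{v_i\}\}$ to $\{e_i\}$ is at most $\gamma$. A gain above one arises trivially when $\mu$ is too large for the inputs. We remove this cause by letting $\mu$ be as small as we please.

**Problem 1 (Optimal Gain)** *Determine the possible values of*

$$\gamma_{opt}=\inf\{\gamma:\ C(\gamma)<\infty\}.$$

The argument of [1, Sec. 5.1] gives $\gamma_{opt}\ge1$. Indeed, (1) with $w=0$ forces the filter to predict zero as long as it has observed only zeros. Repeating an input with $hw\ne0$ and taking $v_i=-hw$ then gives $(N+1)(1-\gamma^2)(hw)^2\le C\|w\|^2$ for every $N$.

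### 2.2 The Question of Intermediate Gains

If $X=\ell_p$ with $1<p\le2$, and $p'$ is the conjugate exponent, the algorithm of [2] gives

$$C(1)\le(p'-1)\sup_{h\in\mathcal H}\|h\|_{p'}^2 . \tag{2}$$

The case $p=2$ is LMS. Thus $\gamma_{opt}=1$ in these spaces and, by equivalence of norms, in every finite-dimensional space. In $\ell_1$, and in $\ell_p$ with $p>2$, it is easy to have $\gamma_{opt}=\infty$ (see Sec. 6.1). The question is whether anything lies in between:

- *can a linear model with bounded inputs be predicted robustly, but only by filters that amplify the disturbances by a fixed factor?*

## 3 A Stochastic Description of the Gain

### 3.1 Experiments

**Definition 2 (Experiments)** *An experiment consists of a finite probability space, a filtration $\mathcal F_{-1}\subset\dots\subset\mathcal F_N$, a random weight $w\in X$, and random inputs $h_0,\dots,h_N\in\mathcal H\cup\{0\}$ such that $h_i$ is $\mathcal F_{i-1}$-measurable. With $z_i=h_iw$ and $E_i=E[\,\cdot\,|\mathcal F_i]$, its innovation energy and residual energy are*

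$$A=\sum_{i=0}^NE(E_iz_i-E_{i-1}z_i)^2,\qquad Q=\sum_{i=0}^NE(z_i-E_iz_i)^2 .$$

Thus $A+Q$ is the least mean-square prediction error, and $Q$ is the least mean-square filtering error. For a fixed filtration and fixed inputs, $\sqrt A$ and $\sqrt Q$ are seminorms of $w$.

Put $\Delta_j=E_jw-E_{j-1}w$ for $0\le j\le N$, and $\Delta_{N+1}=w-E_Nw$. Orthogonality of martingale differences gives

$$A=\sum_{j\le N}E(h_j\Delta_j)^2,\qquad Q=\sum_{i<j\le N+1}E(h_i\Delta_j)^2. \tag{3}$$

**Theorem 1 (Duality)** *Let $\gamma\ge1$, $\lambda=\gamma^2-1$ and $C\ge0$. Then $(\gamma,C)$ is achievable if, and only if, every experiment satisfies*

$$A\le\lambda Q+C\,E\|w\|^2. \tag{4}$$

The proof is a minimax argument and is given in the Appendix.

### 3.2 Modifying an Experiment

Call an experiment *$T$-limited* if, at every sample point, no nonzero input occurs more than $T$ times.

**Lemma 1 (Repeated Inputs)** *In any experiment, replace by zero each input that has already occurred $T$ times. The result is a $T$-limited experiment whose energies satisfy $Q_T\le Q$ and $A\le A_T+Q/T$.*

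**Proof:** The new inputs are still predictable, and $Q_T\le Q$ is clear. If $h_j$ is replaced, then $(h_j\Delta_j)^2\le T^{-1}\sum_{i<j}(h_i\Delta_j)^2$. Now use (3). ∎

**Lemma 2 (Side Information)** *Replace the filtration by a larger one, $\mathcal F_i'\supset\mathcal F_i$, and let $A',Q'$ be the new energies. Then $Q'\le Q$ and $\sqrt A\le\sqrt{A'}+\sqrt R$, where $R$ can be bounded as follows.*

*(a) If all $|z_i|\le\alpha$, then $R\le2\alpha^2I$, where, with entropies in nats,*

$$I=\mathrm{Ent}(\mathcal F'_{-1}|\mathcal F_{-1})+\sum_{i=0}^N\mathrm{Ent}(\mathcal F_i'\,|\,\mathcal F'_{i-1}\vee\mathcal F_i).$$

*(b) Let $D\ge1$ and let $s$ be a random variable with values in $\{0\}\cup\{\pm e^{l/D}:l\in\mathbb Z\}$. If $\mathcal F'_i=\mathcal F_i\vee\sigma(s)$ and all $|z_i|\le\alpha|s|$, then $R\le K_0D\alpha^2Es^2$, where $K_0$ is an absolute constant.*

**Proof:** Further conditioning cannot increase the mean-square error, so $Q'\le Q$. With $\zeta_i=E[z_i|\mathcal F'_{i-1}]$ we have

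$$E_iz_i-E_{i-1}z_i=E_i\big(E[z_i|\mathcal F_i']-\zeta_i\big)+(E_i-E_{i-1})\zeta_i .$$

This gives the bound on $\sqrt A$, with $R=\sum_iE((E_i-E_{i-1})\zeta_i)^2$.

(a) The variable $\zeta_i$ is a function of the atom of $\mathcal F'_{i-1}$ and is bounded by $\alpha$. Apply Pinsker's inequality $\|P-P'\|_1^2\le2\,\mathrm{KL}(P\|P')$ [10] to the conditional laws of this atom given $\mathcal F_i$ and given $\mathcal F_{i-1}$. The $i$th term of $R$ is then at most $2\alpha^2$ times

$$\mathrm{Ent}(\mathcal F'_{i-1}|\mathcal F_{i-1})-\mathrm{Ent}(\mathcal F'_{i-1}|\mathcal F_i).$$

By the chain rule, the last entropy equals $\mathrm{Ent}(\mathcal F'_i|\mathcal F_i)-\mathrm{Ent}(\mathcal F'_i|\mathcal F'_{i-1}\vee\mathcal F_i)$. The sum over $i$ therefore telescopes to at most $I$.

(b) For each nonzero value $t$ of $s$, put $P_t=P(s=t)$, $\pi_i(t)=P(s=t|\mathcal F_i)$ and $S_t^2=\sum_i(\pi_i(t)-\pi_{i-1}(t))^2$. We can write $\zeta_i=\sum_t1_{\{s=t\}}\zeta_{i,t}$, where $\zeta_{i,t}$ is $\mathcal F_{i-1}$-measurable and $|\zeta_{i,t}|\le\alpha|t|$. Hence

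$$R\le\alpha^2\sum_{t,t'}|t||t'|\,E[S_tS_{t'}].$$

Burkholder's inequality [11] states that, for $1<r<\infty$, the $L^r$ norm of the square function of a martingale is at most a constant $c_r$ times the $L^r$ norm of its final value. Together with Hölder's inequality for the exponents $4$ and $4/3$, it gives $E[S_tS_{t'}]\le c_4c_{4/3}P_t^{1/4}P_{t'}^{3/4}$. Order each pair so that $|t|\le|t'|$, and note that

$$|t||t'|P_t^{1/4}P_{t'}^{3/4}=|t/t'|^{1/2}(t^2P_t)^{1/4}(t'^2P_{t'})^{3/4}\le|t/t'|^{1/2}\,(t^2P_t+t'^2P_{t'}).$$

Since $\sum_{l\in\mathbb Z}e^{-|l|/(2D)}\le5D$, the claim follows. ∎

## 4 Main Result

**Theorem 2 (Every Gain Occurs in ℓ₁)** *Let $X=\ell_1$ and $1<\gamma_0<\infty$. There is a countable set $\mathcal H$ of finitely supported row vectors, with entries in $[-1,1]$, for which*

$$\gamma_{opt}=\gamma_0 .$$

We shall deduce this from the following finite-dimensional statement.

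**Theorem 3 (A Sharp Threshold)** *Let $1<\gamma_0<\infty$ and $\rho=1-\gamma_0^{-2}$. For every integer $D\ge\max(6,1/\rho)$ there is a finite set $\mathcal H_D\subset[-1,1]^n$, with $\log_2n\le2D^{3D+4}$, whose constants $C_D(\gamma)$ for the $\ell_1$ norm satisfy*

$$\liminf_{D\to\infty}\frac{C_D(\gamma)}{D}>0\quad\text{if }1\le\gamma<\gamma_0,\qquad\qquad\sup_DC_D(\gamma)<\infty\quad\text{if }\gamma>\gamma_0 .$$

The value $\gamma_0$ has a simple origin. Suppose that an output is a random sign times an independent mask, which equals $1$ with probability $\rho$ and $0$ otherwise. Revealing only the sign produces innovation $\rho^2$ and residual $\rho(1-\rho)$. Their ratio is

$$\lambda_0=\frac{\rho}{1-\rho}=\gamma_0^2-1 .$$

An experiment could try to improve on this ratio in three ways, and the construction blocks each of them.

(i) It could reveal the masks as well. We let the masks encode all later signs, so that revealing them leaves no innovations for later.

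(ii) It could take the later signs first. We let each input name all earlier signs.

(iii) It could superpose many weight vectors so that the masks average out. We chain $D$ copies of the construction, so that a weight which is spread out in one copy is weak in all later ones.

### 4.1 The Inputs

Put $n_k=D^{3(D+2-k)}$ for $1\le k\le D+1$. A *word* is a sequence $g=(a^1,\dots,a^{D+1})$ with $a^k\in\{\pm1\}^{n_k}$, and $G$ is the set of all words. At *stage* $k$, $1\le k\le D$, the word has prefix $g^{<k}=(a^1,\dots,a^{k-1})$ and suffix $g^{>k}=(a^{k+1},\dots,a^{D+1})$. There are at most $2^{2n_k/D^3}$ such suffixes.

For each suffix $f$ at stage $k$ and each $1\le j\le n_k$, choose a mask $c_k(f,j)\in\{0,1\}$ so that

$$\sum_j(c_k(f,j)-\rho)(c_k(f',j)-\rho)\le n_k/D\qquad\text{whenever }f\ne f'.$$

Such masks exist. If they are independent Bernoulli variables of mean $\rho$, Hoeffding's inequality bounds the failure probability for one pair by $e^{-n_k/(2D^2)}$, and $2^{4n_k/D^3}e^{-n_k/(2D^2)}<1$ for $D\ge6$.

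Call a probability distribution *diffuse* if it gives mass at most $1/D$ to each point. Expanding the square shows that every diffuse distribution $\nu$ on the suffixes satisfies

$$\sum_{j=1}^{n_k}\Big(\sum_f\nu(f)c_k(f,j)-\rho\Big)^2\le n_k\sum_f\nu(f)^2+\frac{n_k}D\le\frac{2n_k}D. \tag{5}$$

A *label* is a triple $x=(k,b,j)$, where $k$ is a stage, $b$ is a prefix at that stage, and $1\le j\le n_k$. The response of a word to a label is

$$g(x)=n_k^{-1/2}\,a^k_j\,c_k(g^{>k},j)\,1_{\{g^{<k}=b\}} .$$

Note that

$$|g(x)|\le D^{-3},\qquad\sum_{x\text{ of stage }k}g(x)^2\le1 . \tag{6}$$

For $y\in\mathbb R^G$ we write $h_xy=\sum_gy(g)g(x)$, and we let $\mathbf e_g$ denote the unit vector at $g$.

The coordinates of the weight vector $w$ are indexed by *sentences* $(g_1,\dots,g_D)\in G^D$. Thus $\log_2n=D\sum_kn_k\le2D^{3D+4}$. A *node* is a sequence $u$ of fewer than $D$ words, possibly empty. Define $y_u(w)\in\mathbb R^G$ by letting its entry at $g$ be the sum of the coordinates of $w$ over all sentences that begin with $(u,g)$. The set $\mathcal H_D$ consists of the functionals

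$$h_{u,x}w=D^{-1/2}\,h_xy_u(w). \tag{7}$$

Their entries lie in $[-1,1]$. If several pairs $(u,x)$ give the same functional, we fix one of them as its name.

### 4.2 The Lower Bound

Let $1\le\gamma<\gamma_0$, so that $\lambda=\gamma^2-1<\lambda_0$. Take $w$ to be the unit vector at a uniformly random sentence.

Go through its words in order, through the stages of each word in order, and through the indices $j$ of each stage in order. At index $j$ of stage $k$ of the word $g_l$, use the input (7) with $u=(g_1,\dots,g_{l-1})$ and $x=(k,g_l^{<k},j)$, and reveal only the sign $a^k_j$ of $g_l$. After the last stage of a word, use the input $0$ and reveal its block $a^{D+1}$. All these inputs are predictable.

At each step the current suffix is still uniform and independent of everything revealed. Let $\bar c_j$ be the mean of $c_k(f,j)$ over all suffixes $f$. The step contributes $\bar c_j^2/(Dn_k)$ to $A$ and $\bar c_j(1-\bar c_j)/(Dn_k)$ to $Q$.

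The uniform distribution on suffixes is diffuse, so by (5) the average of $|\bar c_j-\rho|$ over $j$ is at most $\sqrt{2/D}$. The function $t^2-\lambda t(1-t)$ has Lipschitz constant at most $2+\lambda$ on $[0,1]$. Summing over the $D^2$ stages, and using Theorem 1 with $\|w\|_1=1$, we obtain

$$C_D(\gamma)\ge A-\lambda Q\ge D\Big[\rho(1-\rho)(\lambda_0-\lambda)-(2+\lambda)\sqrt{2/D}\Big]. \tag{8}$$

### 4.3 The Upper Bound for a Single Word

By a *word experiment* we mean an experiment with weight $y\in\mathbb R^G$ in which each input is either $0$ or $h_x$ for a predictably chosen label $x$, and no label is used more than $T$ times. From now on $K$ denotes a constant that depends only on $\rho$, $\lambda$ and $T$. It may change from line to line, but it never depends on $D$. We shall repeatedly use

$$(a+b)^2\le(1+\epsilon)a^2+(1+\epsilon^{-1})b^2 . \tag{9}$$

**Lemma 3 (One Word)** *Let $\lambda>\lambda_0$. Every word experiment whose weight is $\mathbf e_g$, for a random word $g$, satisfies $A\le\lambda Q+K$.*

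**Proof:** Choose $\eta>0$ so that $\rho'=\rho+2\eta<1$ and $\lambda'=\rho'/(1-\rho')<\lambda$.

*Step 1: making every prefix and suffix either known or diffuse.* Consider the $2D$ random variables $g^{<k}$ and $g^{>k}$. We construct $\mathcal F_i'$ from $\mathcal F'_{i-1}\vee\mathcal F_i$, and $\mathcal F'_{-1}$ from $\mathcal F_{-1}$, by asking questions. As long as one of these variables has a value whose current conditional probability lies in $(1/D,1)$, take the first such variable and value in a fixed order, and reveal whether the variable has that value.

No question is asked twice, so the procedure terminates. When it does, each variable is either known or has a diffuse conditional distribution.

Each question is answered "yes" with conditional probability greater than $1/D$, and each variable receives at most one "yes" during the whole experiment. The expected total number of questions is therefore at most $2D^2$. At each time the possible answer strings form a prefix-free code, whose entropy is at most its expected length [10]. Hence $I\le2D^2$ in Lemma 2(a), and (6) gives $R\le4D^{-4}$.

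By Lemma 2 and (9), it now suffices to prove that $A'\le\lambda'Q'+K$. For the rest of the proof all conditioning refers to the enlarged filtration.

*Step 2: exposed stages.* Call stage $k$ *exposed* once both $g^{<k}$ and $g^{>k}$ are known. An exposed stage remains exposed, and two different exposed stages determine $g$. Let $\tau$ be the first time at which some stage is exposed, if there is such a time, and let $\kappa$ be the least stage exposed at that time.

Consider the times $i$ whose label belongs to a stage already exposed at time $i-1$. If that stage is not $\kappa$, then $g$ is known and the innovation is zero. The remaining such times contribute to $A'$ at most

$$E\sum_{x\text{ of stage }\kappa}\ \sum_{i>\tau}\big(E[g(x)|\mathcal F'_i]-E[g(x)|\mathcal F'_{i-1}]\big)^2\le E\sum_{x\text{ of stage }\kappa}g(x)^2\le1 .$$

Here we have conditioned on $\mathcal F'_\tau$ and used (6). The sums are empty if no stage is ever exposed.

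*Step 3: good and bad times.* Now consider the times $i$ whose label $x_i=(k,b,j)$ belongs to a stage that is not exposed at time $i-1$. This is an $\mathcal F'_{i-1}$-measurable event. On it, the expected squared innovation is at most the expectation of $m_i^2$, where $m_i=E[z_i|\mathcal F'_i]$.

Call such a time *good* if $P(z_i\ne0|\mathcal F_i')\le\rho'$, and *bad* otherwise. At a good time the Cauchy–Schwarz inequality gives $m_i^2\le\rho'E[z_i^2|\mathcal F_i']$, that is,

$$m_i^2\le\lambda'\,\mathrm{Var}(z_i|\mathcal F_i').$$

Thus the good times contribute at most $\lambda'Q'$. A bad time of stage $k$ contributes at most $1/n_k$, so it remains to count bad times.

At a bad time the event $g^{<k}=b$ has conditional probability greater than $\rho'>1/D$. Hence the prefix is known and equals $b$. If the suffix is also known, then stage $k$ has just become exposed, which happens at most once. Otherwise,

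$$g^{>k}\text{ is diffuse given }\mathcal F_i'\qquad\text{and}\qquad E[c_k(g^{>k},j)|\mathcal F_i']>\rho'. \tag{10}$$

Let $B_k$ be the random set of indices $j$ that occur at bad times of stage $k$ of this second kind. Since $b=g^{<k}$ at all these times, stage $k$ has at most $1+T|B_k|$ bad times.

*Step 4: the size of $B_k$.* Write $c_j=c_k(g^{>k},j)$. The event that $j$ first enters $B_k$ at time $i$ is $\mathcal F_i'$-measurable, so (10) gives

$$E\sum_{j\in B_k}(c_j-\rho')\ge0. \tag{11}$$

List the elements of $B_k$ in order of entry, and cut the list into batches of size $J=\lceil2n_k/(D\eta^2)\rceil$. The completion time of each batch is a stopping time. At that time the batch is known and the suffix is diffuse. By (5) and Cauchy–Schwarz, the conditional expectation at that time of $\sum_{j\in\text{batch}}(c_j-\rho')$ is at most

$$\sqrt{2Jn_k/D}-2\eta J\le-\eta J .$$

An incomplete last batch contributes at most $J$ to (11). The expected number of complete batches is therefore at most $1/\eta$, and $E|B_k|\le(1+1/\eta)J$.

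Since $J/n_k\le2/(D\eta^2)+1/n_k$ and $n_k\ge D$, the bad times of each stage contribute at most $K/D$. Adding over the $D$ stages gives $A'\le\lambda'Q'+K$. ∎

### 4.4 The Upper Bound for Arbitrary Weights

For $y\in\mathbb R^G$ let $\delta(y)=\|y\|_1-\|y\|_\infty$. This is the $\ell_1$ distance from $y$ to the vectors with at most one nonzero entry.

**Lemma 4 (Superpositions of Words)** *Let $\lambda>\lambda_0$. Every word experiment satisfies*

$$A\le\lambda Q+K\,E\big[\|y\|_\infty^2+D\,\delta(y)^2\big]. \tag{12}$$

**Proof:** Fix $\lambda_0<\lambda_1<\lambda_2<\lambda$. Let $g$ be the position of an entry of $y$ of largest modulus. Let $s$ be that entry rounded towards zero to the grid of Lemma 2(b), and put $r=y-s\mathbf e_g$. Then

$$|s|\le\|y\|_\infty,\qquad\|r\|_1\le\delta(y)+\|y\|_\infty/D .$$

We keep the filtration and the inputs fixed, and display the weight as an argument of $A$ and $Q$.

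Conditioned on any nonzero value of $s$, the weight $s\mathbf e_g$ is a constant multiple of a weight covered by Lemma 3. Apply that lemma with $\lambda_1$ and average over $s$. For the filtration $\mathcal F_i\vee\sigma(s)$ this gives $A'\le\lambda_1Q'+KEs^2$. Lemma 2(b) with $\alpha=D^{-3}$, together with (9), then yields

$$A(s\mathbf e_g)\le\lambda_2Q(s\mathbf e_g)+KEs^2 .$$

By (6), each word has $\sum_xg(x)^2\le D$. The triangle inequality gives $\sum_x(h_xr)^2\le D\|r\|_1^2$, and so

$$A(r)+Q(r)\le\sum_iE(h_ir)^2\le TD\,E\|r\|_1^2 .$$

Finally, $\sqrt{A(y)}\le\sqrt{A(s\mathbf e_g)}+\sqrt{A(r)}$ and $\sqrt{Q(s\mathbf e_g)}\le\sqrt{Q(y)}+\sqrt{Q(r)}$. Applying (9) to both, with $(1+\epsilon)^2\lambda_2\le\lambda$, proves (12). ∎

The factor $D$ in (12) is the cost of superposition. The point of using sentences is that this cost is paid only once in total over the $D$ words.

**Proof of Theorem 3:** The lower bound is (8). Let $\gamma>\gamma_0$, and choose $\lambda>\lambda_0$ and $T$ with $\lambda+1/T\le\gamma^2-1$.

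Consider a $T$-limited experiment for $\mathcal H_D$. For each node $u$, keep the inputs whose name has node $u$ and replace all others by zero. Apart from the factor $D^{-1/2}$ in (7), this is a word experiment with weight $y_u=y_u(w)$. Both $A$ and $Q$ are additive over the nodes, so Lemma 4 gives

$$A\le\lambda Q+K\,E\Big[\frac1D\sum_u\|y_u\|_\infty^2+\sum_u\delta(y_u)^2\Big]. \tag{13}$$

Let $M(u)$ be the sum of the absolute values of the coordinates of $w$ over the sentences that begin with $u$. Then $\|y_u\|_\infty\le M(u)$, and the $M(u)$ over the nodes of any fixed length add up to $\|w\|_1$. Hence

$$\sum_u\|y_u\|_\infty^2\le D\|w\|_1^2 .$$

Moreover, $|y_u(g)|\le M(u,g)$ and $\sum_gM(u,g)=M(u)$. It follows that $\delta(y_u)\le M(u)-\max_gM(u,g)$, and therefore

$$\delta(y_u)^2\le M(u)\Big(M(u)-\max_gM(u,g)\Big)\le M(u)^2-\sum_gM(u,g)^2 .$$

Summed over all nodes, the right side telescopes to at most $\|w\|_1^2$.

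Thus (13) gives $A\le\lambda Q+2KE\|w\|_1^2$ for $T$-limited experiments. By Lemma 1, every experiment satisfies $A\le(\lambda+1/T)Q+2KE\|w\|_1^2$. Theorem 1 now gives $C_D(\gamma)\le2K$, independently of $D$. ∎

**Proof of Theorem 2:** Place the sets $\mathcal H_D$ on disjoint blocks of coordinates, and let $\mathcal H$ be their union. If $1\le\gamma<\gamma_0$, then $C(\gamma)\ge\sup_DC_D(\gamma)=\infty$. If $\gamma>\gamma_0$, run a separate filter on each block and add the inequalities (1). The blocks $w_D$ of $w$ satisfy $\sum_D\|w_D\|_1^2\le\|w\|_1^2$, so $C(\gamma)\le\sup_DC_D(\gamma)<\infty$. ∎

## 5 Norms with No Intermediate Gains

We now show that Theorem 2 depends on the choice of norm.

**Definition 3 (UMD Spaces)** *A Banach space $X$ has unconditional martingale differences (UMD) with constant $\beta\ge1$ if*

$$E\Big\|\sum_j\epsilon_j\Delta_j\Big\|^2\le\beta^2E\Big\|\sum_j\Delta_j\Big\|^2$$

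*for every finite $X$-valued martingale difference sequence and all fixed signs $\epsilon_j$.*

The spaces $\ell_p$ and $L^p$ are UMD for $1<p<\infty$, whereas $\ell_1$ is not [12, Ch. 4].

**Theorem 4 (Gain Reduction)** *If $X$ is UMD with constant $\beta$, then for every bounded input set and all $1<\gamma<\Gamma$,*

$$C(\gamma)\le4\beta^2\,\frac{\Gamma^2-1}{\gamma^2-1}\,C(\Gamma).$$

*In particular, $\gamma_{opt}$ is either $1$ or $\infty$.*

The reason is visible in (3), where $A$ is a sum over single times and $Q$ is a sum over pairs of times. Keeping each time with probability $q$ multiplies $A$ by $q$, but multiplies $Q$ by $q^2$.

**Proof:** Let $(\Gamma,C)$ be achievable, and put $q=(\gamma^2-1)/(\Gamma^2-1)$. Given an experiment, let $\theta_0,\dots,\theta_{N+1}$ be Bernoulli variables of mean $q$, independent of each other and of the experiment.

Form a new experiment in which all the $\theta_j$ are known from the start, the inputs are $\theta_ih_i$, and the weight is $\tilde w=\sum_j\theta_j\Delta_j$. Its martingale differences are $\theta_j\Delta_j$, so by (3) its energies are $qA$ and $q^2Q$.

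Write $\theta_j=(1+\epsilon_j)/2$ and note that $\sum_j\Delta_j=w-E_{-1}w$. The UMD property gives

$$E\|\tilde w\|^2\le\beta^2E\|w-E_{-1}w\|^2\le4\beta^2E\|w\|^2 .$$

Theorem 1, applied to the new experiment, yields

$$qA\le(\Gamma^2-1)q^2Q+4\beta^2C\,E\|w\|^2 .$$

Dividing by $q$ gives (4) for the pair $(\gamma,4\beta^2C/q)$, which is therefore achievable. ∎

## 6 An Example in Which the Optimal Gain Is Not Attained

One might hope to take $\gamma=1$ in the conclusion of Theorem 4, so that every model of finite gain would have a filter with the same guarantee as LMS. This is not possible.

**Theorem 5 (Unit Gain May Be Unattainable)** *For $X=\ell_p$ with $2<p<\infty$, there is a bounded input set for which $\gamma_{opt}=1$ but $C(1)=\infty$.*

The example uses the accumulation of error over many scales that is familiar from chaining (see, e.g., [13]). Its filter grows a tree by one vertex per step, in the manner of Lempel–Ziv parsing.

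**Proof:** Take a rooted tree with $N_k$ vertices at depth $k$, where $N_0=1$ and all vertices of a given depth have equally many children. Put $b_k=k^{-1/2}N_k^{1/p-1/2}$. Let the $N_k$ grow so quickly that $b_k\le2^{-k}N_{k-1}^{-1/2}$. Then

$$N_k\Big(\sum_{l>k}b_l\Big)^2\le4^{-k},\qquad k\ge0 .$$

The coordinates of $w$ are the vertices other than the root. Each infinite path $x=(x_1,x_2,\dots)$ from the root defines an input $h_xw=\sum_kb_kw(x_k)$, of norm at most one.

*A filter of finite gain.* The filter maintains a set of active vertices, each of which stores a number. Initially only the root is active, and it stores $0$. Given a path $x$, let $u$ be its deepest active vertex, at depth $k-1$ say. The filter predicts the number stored at $u$. It then activates $x_k$ and stores the new observation at both $u$ and $x_k$. We call this a step of level $k$. Each observation is used at most twice as a prediction.

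The number stored at $u$ was observed with some disturbance $v'$ along an earlier path $x'$ through $u$. The predicted error is therefore

$$v'+b_k\big(w(x_k')-w(x_k)\big)+t,\qquad|t|\le2\|w\|_p\sum_{l>k}b_l ,$$

where the primed terms are absent at the very first step.

There are at most $N_k$ steps of level $k$. Among them each vertex occurs at most once as $x_k$. It occurs at most twice as $x_k'$, because the step with path $x'$ activated either that vertex or its parent. Let $w^{(k)}$ be the part of $w$ at depth $k$. Then, with an absolute constant $c$,

$$\sum_ie_i^2\le4\sum_iv_i^2+c\|w\|_p^2+c\sum_kb_k^2\|w^{(k)}\|_2^2 .$$

By Hölder's inequality, the last sum is at most

$$\sum_kk^{-1}\|w^{(k)}\|_p^2\le\Big(\sum_kk^{-p/(p-2)}\Big)^{1-2/p}\|w\|_p^2 .$$

Thus $C(2)<\infty$, and Theorem 4 gives $\gamma_{opt}=1$.

*No filter of unit gain.* Suppose that $(1,C)$ is achievable, with $C>0$. Fix a depth $m$, and use as inputs $L=N_m$ paths, one through each vertex of that depth. Supply the observations $d_i=\hat z_i+\epsilon_i$, where the $\epsilon_i$ are independent uniform signs.

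For every $w$ we then have $v_i=e_i+\epsilon_i$, so (1) becomes

$$2\Big(\sum_i\epsilon_ih_i\Big)w-C\|w\|_p^2\le L+2\sum_i\epsilon_i\hat z_i .$$

Maximize over $w$ and take expectations. Since $\hat z_i$ is independent of $\epsilon_i$, we get $E\|\sum_i\epsilon_ih_i\|_{p'}^2\le CL$.

On the other hand, each coordinate of $\sum_i\epsilon_ih_i$ at depth $k\le m$ is $b_k$ times a sum of $L/N_k$ signs. By Khintchine's inequality its mean modulus is at least $b_k\sqrt{L/(3N_k)}$. Jensen's inequality now gives

$$E\Big\|\sum_i\epsilon_ih_i\Big\|_{p'}\ge\sqrt{L/3}\,\Big(\sum_{k\le m}k^{-p'/2}\Big)^{1/p'} .$$

As $p'<2$, the last sum is unbounded in $m$, which is a contradiction. ∎

### 6.1 Discussion

Infinite gain also occurs. In $\ell_p$ with $p>2$, take the coordinate functionals as inputs, and reveal one by one the entries of a vector of $L$ random signs. Then $A=L$, $Q=0$ and $\|w\|_p^2=L^{2/p}$, so (4) fails for large $L$.

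In $\ell_1$, allow all finitely supported inputs with entries $0,\pm1$. Let $w$ be a unit vector at a uniformly random position in $\{\pm1\}^L$, and let the inputs read off the digits of this position. Then $A=L$, $Q=0$ and $\|w\|_1=1$.

A single nonzero input gives $\gamma_{opt}=1$ in any space, since the filter can repeat the previous observation. Problem 1 therefore has the following complete answer for $X=\ell_p$ with $p$ finite.

| Norm | Possible values of $\gamma_{opt}$ |
|---|---|
| $p=1$ | every value in $[1,\infty]$ |
| $1<p\le2$ | $1$, always attained [1, 2] |
| $2<p<\infty$ | $1$ (not always attained) or $\infty$ |

## 7 Further Remarks

**Finitely Many Weights.** In finite dimension unit gain is always achievable, but it may require a much smaller $\mu$. Fix $1\le\gamma<\Gamma$ and apply Theorem 3 with $\gamma_0$ between them, padding with unused coordinates. For all large $n$ we obtain an input set in $\ell_1^n$ with

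$$\frac{C(\gamma)}{C(\Gamma)}\ge c(\gamma,\Gamma)\,\frac{\log\log n}{\log\log\log n},\qquad c(\gamma,\Gamma)>0 .$$

Thus no reduction of the gain, however slight, has a dimension-free price in the $\ell_1$ norm. The growth that we prove is very slow, and we do not claim that it is optimal.

**Filtered Errors.** It is observed in [1, Sec. 6.1] that simply repeating $d_i$ gives unit gain for the *filtered* errors, while no equally simple predictor seems to exist. That estimator works for every norm and every input set. In the model of Theorem 2 the filtered errors can thus be held to gain one, while the optimal gain for the predicted errors is $\gamma_0$. One step of delay can cost any prescribed factor.

**Open Questions.** Our input sets are specially constructed. We do not know whether intermediate gains can occur when $\mathcal H$ is the whole unit ball of the dual space, or when $X=\ell_\infty$. It would also be useful to have an explicit recursion that carries out the reduction of Theorem 4.

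## 8 Conclusion

The unit optimal gain found for LMS extends, as an infimum, to every linear model with bounded inputs and a UMD weight norm that admits any finite gain. It does not extend to all norms. With weights in $\ell_1$ and bounded inputs, the best possible gain can be any number greater than one.

## A Proof of the Duality Theorem

### A.1 Necessity

Given an experiment, supply the observations $d_i=E_iz_i$ to a filter that satisfies (1). Then $\sum_iEv_i^2=Q$. Since $\hat z_i$ is $\mathcal F_{i-1}$-measurable, we also have $\sum_iEe_i^2\ge A+Q$. Taking expectations in (1) gives (4).

### A.2 Sufficiency

A filter assigns a real number to each history $(h_0,d_0,\dots,d_{i-1},h_i)$. A *scenario* $\omega=(w;h_0,d_0,\dots,h_N,d_N)$ imposes the constraint

$$\Phi_\omega(F)=\sum_{i=0}^N(\hat z_i-h_iw)^2-\gamma^2\sum_{i=0}^N(d_i-h_iw)^2-C\|w\|^2\le0 .$$

Each $\Phi_\omega$ is a convex quadratic in finitely many values of $F$.

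We first show that any finite family of these constraints can be satisfied. Suppose not. The function $\max_\omega\Phi_\omega$ is coercive in the values that it involves, so it has a positive minimum. At a minimizer, some convex combination of the gradients of the active $\Phi_\omega$ vanishes. Its coefficients form a probability distribution on scenarios under which $E\,\Phi_\omega(F)>0$ for every $F$.

Pad these scenarios to a common length with $h_i=0$ and $d_i=0$. Let $\mathcal F_i$ be generated by $d_0,\dots,d_i$ and $h_0,\dots,h_{i+1}$, with $h_{N+1}=0$. This defines an experiment, and $\hat z_i=E_{i-1}z_i$ defines a filter $F$ on the histories that occur in it. Since $d_i$ is $\mathcal F_i$-measurable, we have $\sum_iE(d_i-z_i)^2\ge Q$. Hence, by (4),

$$E\,\Phi_\omega(F)\le A+Q-\gamma^2Q-C\,E\|w\|^2\le0,$$

which is a contradiction.

It remains to satisfy all the constraints at once. For each history, the scenario that completes it with $d_i=0$ and $w=0$ forces

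$$\hat z_i^2\le\gamma^2\sum_{j<i}d_j^2 . \tag{14}$$

Given a finite family of constraints, add these scenarios for all the histories that it involves. This introduces no new histories. A solution of the enlarged family, extended by zero to the other histories, lies in the product of the compact intervals (14). The closed sets $\{\Phi_\omega\le0\}$ thus have the finite intersection property in this product. By Tychonoff's theorem they have a common point, which is a filter satisfying (1). ∎
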